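# A POLE-INDEPENDENT SMOOTHING TECHNIQUE FOR CONSTRAINED $H^\infty$ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A constrained $H^\infty$ problem can be smoothed by replacing the peak gain with an $L_p$-norm over frequency. The accuracy then depends on the poles, and the known differentiability result requires distinct singular values.

In this paper we remove both restrictions for transfer function matrices of McMillan degree at most $n$ with no poles on the imaginary axis. For strictly proper systems we give two explicit smooth costs. The first is within a factor $(2\pi n)^{1/(4p+2)}$ of the peak gain. The second has absolute error $\varepsilon$ and curvature $O(n^2/\varepsilon)$ with respect to the $H^\infty$-norm. For proper $q\times q$ systems its curvature is $O((n^2+\log q)/\varepsilon)$. We prove that no functional of the transfer function improves these orders of curvature. For $n\ge4$, no convex functional has both uniformly bounded absolute error and uniformly bounded curvature.

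KEY WORDS  Constrained $H^\infty$ optimization; Smoothing; McMillan degree; Weighted Gramians; Lower bounds

## 1. INTRODUCTION AND BACKGROUND

In fixed-structure $H^\infty$ design a parameter vector $x$ determines a closed-loop transfer function matrix $W(x,s)$, and one seeks

$$m=\inf_{x\in\mathcal F}\|W(x)\|_\infty,\qquad \|W\|_\infty=\sup_{\omega\in\mathbb R}\bar\sigma[W(j\omega)]\tag{1}$$

Here $\mathcal F$ is the feasible set and $\bar\sigma$ is the largest singular value. The cost is in general not differentiable.

Fisher, Moore and Teo [1] replaced it by

$$\phi_p(x)=\Big\{\int_0^c\bar\sigma[W(x,j\omega)]^{2p}\,d\omega\Big\}^{1/2p}\tag{2}$$

for a suitable cut-off $c$. Their main result (Theorem 2 of Reference 1) states that a subsequence of the minimizers converges to a solution of (1), together with the optimal values. It assumes that $\mathcal F$ is compact, that $W$ is strictly proper and that the singular values are distinct at almost all frequencies. No rate is given.

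The accuracy of (2) is governed by Nikolskii inequalities. Baranov and Zarouf [2] studied scalar rational functions of degree $n$ whose poles stay at distance $\eta$ from the unit circle. They showed that the worst ratio of the supremum norm to the $L_p$-norm has order $(n/\eta)^{1/p}$. Hence no exponent serves all systems of a given degree.

For a constant $q\times q$ matrix the picture is complete up to constants. Log-sum-exp smoothing has error $\varepsilon$ and curvature of order $(\log q)/\varepsilon$ [3], and no convex smoothing has a better order [4]. We know of no corresponding result for transfer functions with unrestricted poles. The non-smooth methods of References 5–7 address the complementary question of reaching stationary points of (1) directly.

Our purpose is to obtain a convergence theorem with explicit error bounds that do not involve the poles, and to find the least curvature at which this is possible. For strictly proper systems of degree at most $n$, the best product of error and curvature turns out to have order $n^2$. Neither compactness of $\mathcal F$ nor distinctness of the singular values is needed for the error bounds. Strict properness can be dropped at the price of an additional term $\log q$, which is also necessary.

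Several ingredients are classical. Frequency-weighted Gramians go back to Enns [8]. Lemma 1 below is a localized form of the bound on the peak gain by twice the sum of the Hankel singular values [8, 9]. It uses the factorization of the Loewner kernel [10] and the description of Hankel operators by commutators [11]. Our lower bound combines the martingale obstruction to smoothness [12] with binary search over thresholds [13] and the compaction scheme of Karnin, Lang and Liberty [14].

Section 2 introduces the Gramians and states the problem. Section 3 constructs the smooth problems and Section 4 proves the lower bounds. Section 5 discusses evaluation and gives an example.

## 2. WEIGHTED GRAMIANS AND THE DESIGN PROBLEM

We call $F$ a *Hermitian function of order $d$* if its values are Hermitian matrices and

$$F(\omega)=D+C(j\omega I-A)^{-1}B$$

where $A$ has size at most $d$ and no imaginary eigenvalues. For a continuous function $w:\mathbb R\to\mathbb R$, define the kernel

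$$T(\omega,\nu)=w(F(\omega))\,\frac{F(\omega)-F(\nu)}{\omega-\nu}\,w(F(\nu))$$

The resolvent identity gives

$$T(\omega,\nu)=-jY(\omega)Z(\nu)\tag{3}$$

where $Y(\omega)=w(F(\omega))C(j\omega I-A)^{-1}$ and $Z(\nu)=(j\nu I-A)^{-1}Bw(F(\nu))$. Both factors are continuous and square-integrable. Thus $T$ defines an integral operator of rank at most $d$ on vector-valued $L_2(\mathbb R)$. Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we put

$$E_w(F)=\|T\|_2^2=\operatorname{tr}(G_oG_c),\qquad G_o=\int_{\mathbb R}Y^*Y\,d\omega,\quad G_c=\int_{\mathbb R}ZZ^*\,d\nu\tag{4}$$

The number $E_w(F)$ does not depend on the realization. It is also unchanged by a rescaling of frequency.

Let $\mathcal H$ be the principal value operator with kernel $1/(\omega-\nu)$, whose norm is $\pi$. Regard functions of $\omega$ as multiplication operators. Then $T=w(F)(F\mathcal H-\mathcal HF)w(F)$, so for every real $a$

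$$T=w(F)(F-aI)\,\mathcal H\,w(F)-w(F)\,\mathcal H\,(F-aI)w(F)\tag{5}$$

### Constrained $H^\infty$ optimization problem

For $n\ge1$, let $\mathcal R_{n,q}$ be the class of real proper rational $q\times q$ matrices of McMillan degree at most $n$ with no poles on the imaginary axis. Rectangular matrices are padded with zeros.

Let $U\subset\mathbb R^l$ be open and let $\mathcal F$ be any non-empty subset of $U$. Stability and all other design constraints are included in $\mathcal F$. We refer to (1) as Problem P.

## 3. APPROXIMATION BY SMOOTH PROBLEMS

Our standing assumption is the following.

**(A)** The map $x\mapsto W(x)$ takes $U$ into $\mathcal R_{n,q}$ and is of class $C^r$ in the norm $\|\cdot\|_\infty$, for some $r\ge0$.

This holds whenever $W(x)$ has an $n$-state realization with $C^r$ matrices whose state matrix has no imaginary eigenvalues. The reason is that the resolvent depends analytically on the state matrix, uniformly in $\omega$.

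### Two estimates for the Gramians

**Lemma 1**

Let $F$ be a Hermitian function of order $d$ with largest eigenvalue $\lambda(\omega)$. Put $\lambda_\infty=\lambda(\pm\infty)$ and $\lambda_{\max}=\sup\lambda$. Then for every real $a$

$$\frac2{\sqrt d}\int_{\lambda_\infty}^{\lambda_{\max}}w(t)^2\,dt\ \le\ E_w(F)^{1/2}\ \le\ 2\pi\sqrt d\,\|w(F)\|_\infty\|(F-aI)w(F)\|_\infty\tag{6}$$

*Proof.* The upper bound follows from (5) and $\|T\|_2\le\sqrt d\,\|T\|$.

For the lower bound, take a singular value decomposition

$$T(\omega,\nu)=\sum_i s_iu_i(\omega)v_i(\nu)^*$$

with at most $d$ terms. By (3) the unit vectors $u_i$ and $v_i$ are linear combinations of the columns of $Y$ and $Z^*$, respectively. They are therefore continuous, and the identity holds everywhere, including on the diagonal. The Cauchy–Schwarz inequality gives

$$\int_{\mathbb R}\|T(\omega,\omega)\|\,d\omega\le\sum_i s_i\le\sqrt d\,\|T\|_2\tag{7}$$

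The function $\lambda$ is locally Lipschitz. Let $\omega$ be a point where it is differentiable, and let $v$ be a unit eigenvector for $\lambda(\omega)$. The non-negative function $\lambda(\nu)-v^*F(\nu)v$ vanishes at $\nu=\omega$, so $\lambda'(\omega)=v^*F'(\omega)v$. Since $T(\omega,\omega)=w(F)F'w(F)$, we obtain

$$\|T(\omega,\omega)\|\ge|v^*T(\omega,\omega)v|=w(\lambda(\omega))^2|\lambda'(\omega)|$$

Along the real line, $\lambda$ passes from $\lambda_\infty$ to $\lambda_{\max}$ and back. The integral of the right side is thus at least $2\int_{\lambda_\infty}^{\lambda_{\max}}w^2$. Together with (7), this proves Lemma 1. ∎

In what follows, dots denote derivatives along a straight line in the parameter space.

**Lemma 2**

Let $X$ be a family of Hermitian functions of order $d$ which is $C^r$ in the supremum norm with respect to finitely many real parameters. Let $w$ be a polynomial or a compactly supported $C^\infty$ function. Then the associated operator $T$ is $C^r$ in the Hilbert–Schmidt norm, and so $E_w(X)$ is $C^r$. If $w$ has compact support and $r\ge2$, then

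$$\|\dot T\|_2\le c_w\sqrt d\,\|\dot X\|_\infty,\qquad \|\ddot T\|_2\le c_w\sqrt d\,\big(\|\dot X\|_\infty^2+\|\ddot X\|_\infty\big)\tag{8}$$

where $c_w$ depends only on $w$.

*Proof.* Put $w_1(t)=tw(t)$. By (5),

$$T=w_1(X)\mathcal Hw(X)-w(X)\mathcal Hw_1(X)$$

If $w$ is a polynomial, this is clearly $C^r$ in the operator norm.

Otherwise write $w(X)=\int\hat w(\xi)e^{j\xi X}d\xi$, and similarly for $w_1$. By Duhamel's formula, the $i$th derivative of $X\mapsto e^{j\xi X}$ on Hermitian matrices has norm at most $|\xi|^i$. Since $\hat w$ and $\hat w_1$ decay rapidly, each derivative of $w(\cdot)$ and $w_1(\cdot)$ is bounded independently of $X$ and of its size. Hence $T$ is $C^r$ in the operator norm, and (8) holds in that norm without the factor $\sqrt d$.

A norm limit of operators of rank at most a given number obeys the same rank bound. Taking difference quotients, we find by induction that each directional derivative of $T$ of order $i$ has rank at most $2^id$. Now $\|S\|_2\le(\operatorname{rank}S)^{1/2}\|S\|$ for any operator $S$ of finite rank. Apply this to the derivatives, to their increments and to the errors in the difference quotients. It follows that the derivatives exist and are continuous in the Hilbert–Schmidt norm, and that (8) holds. ∎

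### A cost with power weights

We first give a direct substitute for (2). Let $W\in\mathcal R_{n,q}$ be strictly proper. Then $W(j\omega)^*W(j\omega)$ is a Hermitian function of order $2n$. For an integer $p\ge1$, take $w(t)=t^p$ and define

$$\psi_p(W)=\Big\{\frac n2(2p+1)^2E_w(W^*W)\Big\}^{1/(8p+4)},\qquad \kappa_p=(2\pi n)^{1/(4p+2)}\tag{9}$$

**Theorem 1**

Let (A) hold with $W(x)$ strictly proper for all $x\in U$. Then $\psi_p(W(x))^{8p+4}$ is a $C^r$ function of $x$, and

$$\|W(x)\|_\infty\le\psi_p(W(x))\le\kappa_p\|W(x)\|_\infty\tag{10}$$

Consequently $m_p=\inf_{\mathcal F}\psi_p(W(x))$ satisfies $m\le m_p\le\kappa_pm$. Every minimizer $x^p$ satisfies $\|W(x^p)\|_\infty\le\kappa_pm$.

*Proof.* Smoothness follows from Lemma 2. Apply Lemma 1 to $F=W^*W$, with $d=2n$, $\lambda_\infty=0$ and $a=\lambda_{\max}=\|W\|_\infty^2$. The spectrum of $F$ lies in $[0,a]$, and

$$\max_{0\le t\le1}t^p(1-t)=\frac1{p+1}\Big(\frac p{p+1}\Big)^p\le\frac1{2p+1}$$

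Therefore

$$\frac2{\sqrt{2n}}\,a^{2p+1}\le(2p+1)E_w(F)^{1/2}\le2\pi\sqrt{2n}\,a^{2p+1}$$

Squaring and multiplying by $n/2$ gives (10). The remaining claims follow by minimizing over $\mathcal F$. ∎

### A cost with optimal curvature

We now write the peak gain as an integral over levels and use $E_w$ to detect whether a level is crossed. Fix once and for all two real $C^\infty$ functions:

- $w$ vanishes outside $[0,1]$ and satisfies $\int w^2=1$;
- $\chi$ takes values in $[0,1]$, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$.

For $W\in\mathcal R_{n,q}$ put

$$F(\omega)=\begin{bmatrix}0&W(j\omega)\\W(j\omega)^*&0\end{bmatrix}$$

This is a Hermitian function of order $2n$ with largest eigenvalue $\bar\sigma[W(j\omega)]$.

Let $\varepsilon>0$. When the whole family under consideration is strictly proper, set $\ell=0$ and $b=0$. Otherwise set

$$\ell=\log 2q,\qquad b=\frac\varepsilon\ell\log\operatorname{tr}\exp\big(\ell F(\infty)/\varepsilon\big)$$

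In both cases

$$\bar\sigma[W(\infty)]\le b\le\bar\sigma[W(\infty)]+\varepsilon\tag{11}$$

Define

$$e(\gamma)=nE_w\Big(\frac{F-\gamma I}\varepsilon\Big),\qquad \Phi_\varepsilon(W)=b+\int_b^\infty\chi(e(\gamma))\,d\gamma\tag{12}$$

Problem P$_\varepsilon$ is to minimize $J_\varepsilon(x)=\Phi_\varepsilon(W(x))$ over $\mathcal F$. Let $m_\varepsilon$ be its infimum, and let $x^\varepsilon\in\mathcal F$ be any point with $J_\varepsilon(x^\varepsilon)\le m_\varepsilon+\varepsilon$.

**Theorem 2**

Under assumption (A) the following hold.

(i) $\big|J_\varepsilon(x)-\|W(x)\|_\infty\big|\le\varepsilon$ for all $x\in U$. Hence $|m_\varepsilon-m|\le\varepsilon$ and $\|W(x^\varepsilon)\|_\infty\le m+3\varepsilon$.

(ii) Every cluster point in $\mathcal F$ of $x^\varepsilon$ as $\varepsilon\to0$ solves Problem P. If $\mathcal F$ is compact, the distance from $x^\varepsilon$ to the solution set tends to zero.

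(iii) $J_\varepsilon$ is of class $C^r$. If $r\ge2$, then along every line in the parameter space

$$|\dot J_\varepsilon|\le c_0n\|\dot W\|_\infty,\qquad |\ddot J_\varepsilon|\le c_0\Big(\frac{n^2+\ell}\varepsilon\|\dot W\|_\infty^2+n\|\ddot W\|_\infty\Big)\tag{13}$$

The constant $c_0$ depends only on the fixed functions $w$ and $\chi$.

*Proof.* Put $X=(F-\gamma I)/\varepsilon$. If $\gamma\ge\|W\|_\infty$, then $X\le0$ and so $w(X)=0$.

If instead $b\le\gamma\le\|W\|_\infty-\varepsilon$, then by (11) the function $X$ has $\lambda_\infty\le0$ and $\lambda_{\max}\ge1$. Lemma 1 with $d=2n$ gives $E_w(X)\ge2/n$. Thus

$$e(\gamma)=0\ \ \text{for }\gamma\ge\|W\|_\infty,\qquad e(\gamma)\ge2\ \ \text{for }b\le\gamma\le\|W\|_\infty-\varepsilon\tag{14}$$

It follows that

$$\|W\|_\infty-\varepsilon\le\Phi_\varepsilon(W)\le\max\{b,\|W\|_\infty\}\le\|W\|_\infty+\varepsilon$$

This proves (i). Conclusion (ii) follows from (i) and the continuity of $\|W(x)\|_\infty$.

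For (iii), let $u(x,\gamma)=\chi(e(\gamma))$. By Lemma 2 this function is jointly $C^r$, and it vanishes for $\gamma\ge\|W(x)\|_\infty$. As $b$ is $C^r$, so is $J_\varepsilon$.

Suppose that $r\ge2$, and write $a_1=\|\dot W\|_\infty$ and $a_2=\|\ddot W\|_\infty$. We use $\lesssim$ for inequalities up to a factor depending only on $w$ and $\chi$.

Where $e>1$, all derivatives of $u$ vanish. Where $e\le1$, the operator $T$ associated with $X$ satisfies $\|T\|_2\le n^{-1/2}$. We have

$$\dot e=2n\operatorname{Re}\langle T,\dot T\rangle,\qquad \ddot e=2n\|\dot T\|_2^2+2n\operatorname{Re}\langle T,\ddot T\rangle$$

and the first formula also applies to $\partial_\gamma e$. Moreover $\|\dot X\|_\infty=a_1/\varepsilon$, $\|\ddot X\|_\infty=a_2/\varepsilon$ and $\|\partial_\gamma X\|_\infty=1/\varepsilon$. Hence (8) and the chain rule give, at every point,

$$|\dot u|\lesssim\frac{na_1}\varepsilon,\qquad |\partial_\gamma u|\lesssim\frac n\varepsilon,\qquad |\ddot u|\lesssim\frac{n^2a_1^2}{\varepsilon^2}+\frac{na_2}\varepsilon\tag{15}$$

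On symmetric matrices, the first and second derivatives of $\log\operatorname{tr}\exp$ in a direction $V$ are bounded in modulus by $\|V\|$ and $\|V\|^2$, respectively [3]. Therefore

$$|\dot b|\le a_1,\qquad |\ddot b|\le\ell a_1^2/\varepsilon+a_2\tag{16}$$

Differentiating (12) yields

$$\dot J_\varepsilon=(1-u)\dot b+\int_b^\infty\dot u\,d\gamma$$

$$\ddot J_\varepsilon=(1-u)\ddot b-2\dot u\dot b-(\partial_\gamma u)\dot b^2+\int_b^\infty\ddot u\,d\gamma$$

where the terms outside the integrals are evaluated at $\gamma=b$. By (14), both integrands vanish outside an interval of length $\varepsilon$. Substituting (15) and (16) and using $0\le u\le1$, we obtain (13). This completes the proof of Theorem 2. ∎

### Singular value constraints

The same functional smooths constraints, and no constraint qualification is required.

**Corollary 1**

Let $\mathcal F$ consist of the points of a set $\Xi\subset U$ satisfying finitely many constraints $\|W_i(x)\|_\infty\le\beta_i$. Assume that $\mathcal F$ is non-empty and that $W$ and each $W_i$ satisfy (A). Let $x^\varepsilon$ minimize $J_\varepsilon$ to within $\varepsilon$ over the points of $\Xi$ satisfying $\Phi_\varepsilon(W_i(x))\le\beta_i+\varepsilon$ for all $i$. Then

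$$\|W(x^\varepsilon)\|_\infty\le m+3\varepsilon,\qquad \|W_i(x^\varepsilon)\|_\infty\le\beta_i+2\varepsilon$$

and every cluster point in $\Xi$ of $x^\varepsilon$ as $\varepsilon\to0$ solves Problem P.

*Proof.* By Theorem 2(i) the new feasible set contains $\mathcal F$, so the new infimum is at most $m+\varepsilon$. A second application of Theorem 2(i) gives the inequalities. The last claim follows by continuity. ∎

## 4. LIMITS ON SMOOTH APPROXIMATION

Let $\mathcal R$ be a class of transfer functions and let $\varepsilon>0$. Call $\Phi:\mathcal R\to\mathbb R$ an *$(\varepsilon,L)$-smoothing* if $\big|\Phi(W)-\|W\|_\infty\big|\le\varepsilon$ on $\mathcal R$ and

$$\Phi(W+V)+\Phi(W-V)-2\Phi(W)\le L\|V\|_\infty^2\tag{17}$$

whenever the line $\{W+tV:t\in\mathbb R\}$ lies in $\mathcal R$. Call $\Phi$ *convex* if it is convex on every such line. No differentiability is assumed.

By (13), $\Phi_\varepsilon$ is a smoothing with $\varepsilon L=c_0(n^2+\ell)$. We show that this order is best possible.

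Let $\mathcal S_n$ be the class of scalar, stable, strictly proper transfer functions of degree at most $n$ with real poles. We first reduce the question to one about sequences. For $f=(f_1,\dots,f_M)\in\mathbb R^M$, put $f_{M+1}=0$ and $\|f\|=\max|f_i|$. Call $i\in\{1,\dots,M\}$ a *jump* of $f$ if $f_i\ne f_{i+1}$.

**Lemma 3**

Suppose that $\mathcal S_n$ has an $(\varepsilon,L)$-smoothing $\Phi$. Then for every $M$ there is a function $\Psi$, defined on the sequences with at most $n$ jumps, such that $\big|\Psi(f)-\|f\|\big|\le\varepsilon$ and

$$\min\{\Psi(f+g),\Psi(f-g)\}\le\Psi(f)+\tfrac12L\|g\|^2\tag{18}$$

whenever the jumps of $f$ and $g$ together occupy at most $n$ positions. If $\Phi$ is convex, then $t\mapsto\Psi(f+tg)$ is convex for each such pair.

*Proof.* For $\rho>1$ define

$$W_f^\rho(s)=\sum_{i=1}^M\frac{f_i-f_{i+1}}{1+s/\rho^i}$$

This is linear in $f$, and its degree is the number of jumps of $f$.

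Given $\omega\ge0$, choose $k\in\{1,\dots,M\}$ so that $\rho^k$ is nearest to $\omega$ on a logarithmic scale, with $k=1$ if $\omega=0$. The factor $1/(1+j\omega/\rho^i)$ is within $\rho^{-1/2}$ of one for $i>k$, and within $\rho^{-1/2}$ of zero for $i<k$. Up to an error of at most $2M\rho^{-1/2}\|f\|$, therefore, $W_f^\rho(j\omega)$ equals

$$f_{k+1}+(f_k-f_{k+1})z,\qquad z=1/(1+j\omega/\rho^k)$$

Since $|z-\frac12|=\frac12$, this has modulus at most $\max\{|f_k|,|f_{k+1}|\}$. Similarly, $W_f^\rho(j\rho^{k-1/2})\to f_k$ as $\rho\to\infty$ for each $k$. Hence $\|W_f^\rho\|_\infty\to\|f\|$.

For each $f$ the numbers $\Phi(W_f^\rho)$, $\rho=2,3,\dots$, are bounded. By Tychonoff's theorem the functions $f\mapsto\Phi(W_f^\rho)$ converge pointwise along a subnet to some $\Psi$. The error bound, inequality (17) and convexity all pass to the limit, and (17) implies (18). ∎

**Theorem 3**

(i) Every $(\varepsilon,L)$-smoothing of $\mathcal S_n$ satisfies $\varepsilon L\ge n^2/14000$.

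(ii) If $n\ge4$, then $\mathcal S_n$ has no convex $(\varepsilon,L)$-smoothing for any finite $\varepsilon$ and $L$.

(iii) For $q\ge2$, every $(\varepsilon,L)$-smoothing of the constant $q\times q$ matrices satisfies $\varepsilon L\ge\frac14\lfloor\log_2q\rfloor$.

Consequently, up to absolute constant factors, the least value of $\varepsilon L$ is $n^2$ on the strictly proper members of $\mathcal R_{n,q}$, and is $n^2+\log q$ on all of $\mathcal R_{n,q}$.

*Proof.* A *move* with increment $g$ replaces $f$ by whichever of $f\pm g$ has the smaller value of $\Psi$. By (18) it raises $\Psi$ by at most $\frac12L\|g\|^2$, which we call its cost.

Given an integer $N\ge1$, put $\delta=4\varepsilon/N$ and $M=2^N$. Suppose that a sequence of moves raises the norm by at least $N\delta=4\varepsilon$, at a total cost of at most $\frac12KNL\delta^2$. Then $\Psi$ rises by at least $2\varepsilon$, so

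$$\varepsilon L\ge N/(4K)\tag{19}$$

*Conclusion (i).* One move from $f=0$ with a constant increment gives $\varepsilon L\ge\frac14$. This suffices for $n<11$. For $n\ge11$, let $k=2^\tau$ be the largest power of two with $11k\le n$, and put

$$N=k^2,\qquad k_h=\big\lceil(2/3)^{\tau-h}k\big\rceil\quad(0\le h<\tau)$$

For $1\le i<M$, let $s_i$ be the sequence equal to $1$ at indices up to $i$ and to $-1$ after $i$. Its jumps are $i$ and $M$. An *item* of sign $\sigma=\pm1$, level $h$ and position $i$ is the sequence $2^h\delta\sigma s_i$. Its *weight* is $2^h$.

We maintain $f$ as a sum of items with distinct positions, together with an interval $I$ of indices on which every item is positive. Initially $f=0$ and $I=\{1,\dots,M\}$. Each of $N$ rounds has two steps.

(a) Let $i$ be the last index of the left half of $I$, and move with increment $\delta s_i$. This adds an item of level zero and some sign $\sigma$. Its position is new, because all earlier items are constant on $I$. Replace $I$ by the half on which the new item is positive.

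(b) For $h=0,\dots,\tau-1$ in turn, check whether there are at least $2k_h$ items of sign $\sigma$ and level $h$. If so, choose $2k_h$ of them, with positions $i_1<\dots<i_{2k_h}$, and move with increment

$$g=2^h\delta\sigma\sum_{\mu=1}^{2k_h}(-1)^\mu s_{i_\mu}$$

The differences $s_{i_{2\mu}}-s_{i_{2\mu-1}}$ have disjoint supports, so $\|g\|=2^{h+1}\delta$. Either choice of sign deletes alternate items among those chosen and doubles the others. The chosen items are thus replaced by $k_h$ items of level $h+1$, and the total weight is preserved.

We check that (18) applies to every move. Since $k_h$ is non-decreasing in $h$, induction shows that each round ends with fewer than $2k_h$ items of each sign at each level $h<\tau$. There are at most $N/2^\tau=k$ items at level $\tau$. As $\sum_{h<\tau}k_h\le2k+\tau$, the number of items at the end of a round is at most

$$2\sum_{h<\tau}(2k_h-1)+k\le9k+2\tau$$

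Step (a) adds one position and step (b) adds none. Including the jump at $M$, each move involves at most $9k+2\tau+2\le11k\le n$ positions, as required.

The moves in step (a) cost $\frac12NL\delta^2$ in total. A move at level $h$ in step (b) lifts weight $2^{h+1}k_h$ permanently above level $h$. There are therefore at most $N/(2^{h+1}k_h)$ such moves. The total cost of step (b) is at most

$$\tfrac12NL\delta^2\sum_{h<\tau}\frac{2^{h+1}}{k_h}\le\tfrac12NL\delta^2\cdot2\sum_{i\ge1}(3/4)^i=3NL\delta^2$$

At the end the total weight is $N$, so $f=N\delta$ on $I$. Thus (19) holds with $K=7$. Since $k>n/22$, we obtain $\varepsilon L\ge k^2/28>n^2/14000$.

*Conclusion (ii).* Fix any $N$ and any $\Lambda\ge4\varepsilon$, and let $\mathbf 1_I$ denote the indicator of $I$. Before round $t=1,\dots,N$ we shall have

$$f=\Lambda\mathbf 1+t\delta\mathbf 1_I$$

starting from $I=\{1,\dots,M\}$. Split $I$ into halves $I'$ and $I''$ and move with increment $\delta(\mathbf 1_{I'}-\mathbf 1_{I''})$. Name the halves so that the result is

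$$f'=\Lambda\mathbf 1+(t+1)\delta\mathbf 1_{I'}+v,\qquad v=(t-1)\delta\mathbf 1_{I''}$$

Put $\theta=\Lambda/(4\varepsilon)\ge1$. The entries of $f'-\theta v$ lie in $[0,\|f'\|]$. Convexity therefore gives

$$\Psi(f'-v)-\Psi(f')\le\frac{\Psi(f'-\theta v)-\Psi(f')}\theta\le\frac{2\varepsilon}\theta$$

Continue with $f=f'-v$ and $I=I'$. Each round involves at most four jump positions.

After $N$ rounds the norm has risen by $4\varepsilon$, whence

$$2\varepsilon\le\tfrac12NL\delta^2+2N\varepsilon/\theta$$

Letting $\Lambda\to\infty$ gives $\varepsilon L\ge N/4$. Since $N$ is arbitrary, this is impossible.

*Conclusion (iii).* Take $N=\lfloor\log_2q\rfloor$ and let $\Psi(f)$ be the value of $\Phi$ at the diagonal matrix with entries $f$, padded with zeros. Then (18) holds with no restriction on jumps. Performing step (a) alone $N$ times gives (19) with $K=1$.

Finally, $\mathcal S_n$ embeds in the strictly proper members of $\mathcal R_{n,q}$ as a corner entry, and $\mathcal R_{n,q}$ contains the constant matrices. The last assertion thus follows from (i), (iii) and Theorem 2. ∎

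## 5. EVALUATION OF THE COSTS AND AN EXAMPLE

By (4), evaluating $\psi_p$ requires two matrix integrals over frequency, each of size at most $2n$. No cut-off has to be chosen. Evaluating $\Phi_\varepsilon$ requires a further integration over $\gamma$, and by (14) its integrand is known except on an interval of length $\varepsilon$.

**Remarks**

(i) Like the main theorem of Reference 1, our convergence statements concern global minimizers. We make no claim about stationary points or about the cost of quadrature.

(ii) The bounds (13) are expressed through $\|\dot W\|_\infty$ and $\|\ddot W\|_\infty$. These may themselves be large for a sensitive parametrization.

(iii) Theorem 3 concerns functionals of the transfer function alone. It does not cover constructions tied to one parametrization or realization, such as a Moreau envelope in $x$.

### Example: a slow pole

Let $U=(0,\infty)$, $\mathcal F=(0,1]$ and

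$$W(x,s)=\frac{(2-x)x}{s+x}$$

On $\mathcal F$ we have $\|W(x)\|_\infty=2-x$, so the solution is $x=1$ and $m=1$. The cost (2) satisfies

$$\phi_p(x)\le2(\pi x/2)^{1/2p}$$

For every $p$ and $c$ its infimum is zero, and its minimizing sequences tend to $x=0$, where the peak gain is worst.

Compactness does not remove the dependence on the pole. On $\mathcal F=[\eta,1]$ the minimum of $\phi_p$ is below $m/2$ unless $p\ge\log(2/(\pi\eta))/\log16$. Even at the fixed point $x=1$, Laplace's method gives

$$\phi_p(1)=1-\frac{\log p}{4p}+O(1/p)$$

In contrast, homogeneity and invariance under rescaling of frequency give

$$\psi_p(W(x))=(2-x)\,\psi_p\big(1/(s+1)\big)$$

The minimizer is therefore exactly $x=1$ for every $p$, and Theorem 1 bounds the error in the optimal value by $(2\pi)^{1/(4p+2)}-1$.

## 6. CONCLUSIONS

Constrained $H^\infty$ problems of bounded McMillan degree, with no poles on the imaginary axis, admit smooth approximations whose errors are explicit and independent of the poles. Repeated singular values and non-compact feasible sets are allowed. For absolute error $\varepsilon$, the least uniform curvature of a functional of the transfer function has order $n^2/\varepsilon$ for strictly proper systems and $(n^2+\log q)/\varepsilon$ for proper $q\times q$ systems. The functional (12) attains both orders, and for $n\ge4$ any such functional must be non-convex.
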